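# Performance Limits of Sub-Gradient Image Denoising: A Gaussian Law and the Sharp Worst-Pixel Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying and Sayed showed that sub-gradient learning with a constant step-size $\mu$ and exponential smoothing converges linearly to a mean-square deviation of order $\mu$. They also observed that it competes with FISTA in total-variation (TV) image denoising. This work determines the worst-case accuracy of their denoising recursion, with sharp constants and uniformly in the image size. With regularization weight $\lambda$, the steady-state histogram of the pixel errors is asymptotically dominated, in the convex order, by a Gaussian law of variance $8\mu\lambda^2$. We construct images that attain this law, although nothing in the recursion is random. The worst-case error at a single pixel is $\lambda\sqrt{8\mu}\,\big(\sqrt{\ln(1/\mu)}+O(1)\big)$, and the logarithm is absent for one-dimensional signals. The lower bounds hold for every convex combination of the iterates, so they cannot be avoided by smoothing, by pocket variables, or by early stopping.

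**Index Terms.** Sub-gradient, constant step-size, total variation, lower bound, convex order, maximum norm, exponential smoothing.

## I. Introduction

A sub-gradient iteration with a constant step-size approaches a neighborhood of the minimizer and then keeps moving inside it. Ying and Sayed [1] bounded the size of this neighborhood for strongly-convex risks with affine-Lipschitz sub-gradients. One of their three applications is TV denoising [2], where a simple recursion built from the signs of pixel differences gave results comparable to FISTA [3]. This article examines how far the guarantee of [1] can be improved for that recursion.

### A. The Significance of the Denoising Example

There are two reasons to study this example on its own. First, lower bounds for sub-gradient methods usually rest on cost functions designed for the purpose. In denoising, the regularizer is fixed and only the image can be chosen. It is therefore conceivable that the method is much more accurate here than the general theory predicts. Each pixel moves by only $O(\mu)$ per iteration, which suggests an error of order $\mu$ rather than $\sqrt\mu$.

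Second, an image is judged locally. The assumptions of [1] are invariant under rotations, so they cannot prevent the whole Euclidean error from sitting in one pixel. They give no pixel-wise guarantee that is independent of the resolution.

### B. Contributions and Relation to Prior Literature

The table lists the worst-case steady-state deviation from the exact TV solution on large $N\times N$ images, as $\mu\to0$. Here $\boldsymbol n$ is a standard Gaussian variable.

| Error measure | Bound implied by [1] | This work (upper and lower bound) |
|---|---|---|
| Mean square over pixels | $128\,\mu\lambda^2$ | $(8+o(1))\,\mu\lambda^2$ |
| Mean $r$-th power, $r\ge1$ | grows with $N$ if $r>2$ | $(1+o(1))\,(8\mu\lambda^2)^{r/2}\,\mathbb E\lvert\boldsymbol n\rvert^r$ |
| Worst pixel | $N\lambda\sqrt{128\mu}$ | $\lambda\sqrt{8\mu}\,\big(\sqrt{\ln(1/\mu)}+O(1)\big)$ |

Linear convergence to a Euclidean neighborhood goes back at least to Nedić and Bertsekas [4], and its radius has recently been bounded from both sides in [5]. Over the class of Lipschitz convex functions, lower bounds and sharp rates are available for the last iterate [6]–[8] and for the convex hull of the iterates [9]. These results choose the worst function in a large class, and they do not control individual coordinates. For TV problems, resolution-independent rates for the cost were obtained in [10] with a different, primal-dual, method. The pixel-wise analysis in [11] concerns the statistical error of the exact minimizer, rather than the error of an algorithm. We are not aware of an earlier resolution-independent maximum-norm bound for the sub-gradient recursion, or of a sharp lower bound for it on the pixel grid.

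Several of our tools are classical. The monotonicity of TV against all nondecreasing test functions is the complete accretivity of Bénilan and Crandall [12]. The chord argument is Hoeffding's [13], and the passage to a Gaussian law is Lindeberg's replacement method. Exponential potentials and gaps between sorted values are familiar from discrete load balancing [14], and the link between TV and network flows is standard [15]. The new steps are a one-step comparison that loses no constant, a maximum principle that removes one dimension from the logarithm, and the extremal images.

*Notation:* Boldface letters denote random variables. For a function $x$ on the pixels, $\langle x\rangle$ is its average and $\|x\|_\infty$ its largest modulus. We write $t_+=\max\{t,0\}$. The letter $C$ and the $O(\cdot)$ symbols denote absolute constants, unless a dependence is indicated.

## II. Problem Formulation

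### A. Cost Function and Algorithm

Let the pixels be the vertices of a finite graph, and write $v\sim v'$ for neighbors. Given an image $y$ and $\lambda>0$, the denoised image is

$$w^\star=\arg\min_w\ \frac12\sum_v\big(w(v)-y(v)\big)^2+\lambda\sum_{\text{edges }\{v,v'\}}|w(v)-w(v')|. \tag{1}$$

The recursion in [1, Example 7] is

$$w_{i+1}=\alpha w_i+\mu y-\mu\lambda s_i,\qquad s_i(v)=\sum_{v'\sim v}\operatorname{sgn}\big(w_i(v)-w_i(v')\big), \tag{2}$$

where $0<\mu<1$, $\alpha=1-\mu$ and $\operatorname{sgn}(0)=0$. The same noisy image is used at every iteration. We therefore regard $y$ as fixed and measure the deviation from $w^\star$, which is also the image that FISTA computes.

The smoothed iterate of [1] is

$$\bar w_i=\frac{\sum_{j=0}^i\kappa^{i-j}w_j}{\sum_{j=0}^i\kappa^{i-j}}. \tag{3}$$

We allow any $\kappa\in[0,1]$, where $\kappa=0$ gives the last iterate. The lower bounds apply to the larger set

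$$\mathcal C=\text{convex hull of }\{w_0,w_1,w_2,\dots\}.$$

A *flow* is a function $p(v,v')=-p(v',v)$ on ordered pairs of neighbors. Its net outflow is $\operatorname{div}p(v)=\sum_{v'\sim v}p(v,v')$. The optimality condition for (1) is

$$w^\star=y-\lambda q,\qquad q=\operatorname{div}p^\star, \tag{4}$$

where $p^\star$ is a flow such that $p^\star(v,v')$ is a sub-gradient of $|\cdot|$ at $w^\star(v)-w^\star(v')$.

### B. What the General Theory Gives

**Example 1 (Pixel grid).** On the $N\times N$ grid, the cost (1) is $1$-strongly convex. Every entry of a sub-gradient of its TV term is at most $4\lambda$ in modulus. The affine-Lipschitz condition of [1] thus holds with $c=1$ and $d=8\lambda N$. For the step-sizes and smoothing factors allowed in [1, Corollary 3], it follows that

$$\limsup_{i\to\infty}\ \langle(\bar w_i-w^\star)^2\rangle\le 2\mu d^2/N^2=128\mu\lambda^2 .$$

For one pixel this gives $N\lambda\sqrt{128\mu}$, which exceeds the trivial bound $8\lambda$ once $N>1/\sqrt{2\mu}$. $\square$

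## III. Modeling Conditions

The upper bounds place no condition on $y$ or $w_0$.

**Assumption 1 (Bounded degree).** Every pixel has at most $\Delta$ neighbors, where $\Delta\ge1$. For a $k$-dimensional grid, meaning a finite box in $\mathbb Z^k$, we take $\Delta=2k$. ∎

The scale of the error will be

$$\sigma_\mu=\Delta\lambda\sqrt{\frac{\mu}{2-\mu}}. \tag{5}$$

For images, $\sigma_\mu^2=8\mu\lambda^2(1+O(\mu))$.

The analysis in [1] allows any initial vector, while its listings start from zero. Our lower bounds cover both situations.

**Assumption 2 (Initialization for the lower bounds).** The graph is the $N\times N$ grid. Let $\chi(m,n)=(-1)^{m+n}$. One of the following two starts is used, and it determines a number $\nu$:

- *near-zero start:* $w_0=\varepsilon\chi$ for an arbitrary $\varepsilon\in(0,\mu\lambda]$, and $\nu=8$;
- *zero start:* $w_0=0$, and $\nu=4$. ∎

Dividing $y$, $w_i$ and $w^\star$ by $\lambda$ reduces every statement to $\lambda=1$. We use this normalization in all lemmas and proofs.

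## IV. Performance Analysis

### A. A One-Step Comparison

Let $u_i=w_i-w^\star$. From (2) and (4),

$$u_{i+1}=\alpha u_i-\mu(s_i-q),\qquad s_i-q=\operatorname{div}\zeta_i, \tag{6}$$

where $\zeta_i(v,v')=\operatorname{sgn}(w_i(v)-w_i(v'))-p^\star(v,v')$. Sub-gradients of $|\cdot|$ are bounded by one and monotone, so

$$|s_i|,\,|q|\le\Delta,\qquad|\zeta_i|\le2,\qquad \zeta_i(v,v')\big(u_i(v)-u_i(v')\big)\ge0. \tag{7}$$

Bounding $|s_i-q|$ by $2\Delta$ would lose a factor of four in the variance. We avoid this loss by working with the shifted error $z_i=u_i-\mu q$, which satisfies

$$z_{i+1}=\alpha u_i-\mu s_i,\qquad \alpha z_i-\mu^2q=\alpha u_i-\mu q. \tag{8}$$

**Lemma 1 (Comparison with two-point noise).** *Let Assumption 1 hold.*

*(a) There are zero-mean random variables $\boldsymbol\eta_v$, each supported on two points at distance $2\mu\Delta$, such that for every convex $\Phi:\mathbb R\to\mathbb R$,*

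$$\sum_v\Phi\big(z_{i+1}(v)\big)\le\sum_v\mathbb E\,\Phi\big(\alpha z_i(v)-\mu^2q(v)+\boldsymbol\eta_v\big). \tag{9}$$

*(b) Let $\gamma\ge0$, and let positive weights satisfy $\omega_v\ge(1-\gamma)\omega_{v'}$ whenever $v\sim v'$. Then, for $0<\beta\le1/(4\mu\Delta)$,*

$$\frac{\sum_v\omega_ve^{\pm\beta u_i(v)}}{\sum_v\omega_v}\le\exp\Big\{\beta\big[\alpha^i\|u_0\|_\infty+\Delta(3\mu+4\gamma)\big]+\frac{\beta^2\sigma_\mu^2}{2}\Big\}. \tag{10}$$

*Proof:* Let $L_v$ be the affine function that agrees with $s\mapsto\Phi(\alpha u_i(v)-\mu s)$ at $s=\pm\Delta$. Its slope is $-\mu\psi_v$, where

$$\psi_v=\frac{\Phi(\alpha u_i(v)+\mu\Delta)-\Phi(\alpha u_i(v)-\mu\Delta)}{2\mu\Delta}$$

is a nondecreasing function of $u_i(v)$. By convexity and (8),

$$\Phi(z_{i+1}(v))\le L_v(s_i(v))=L_v(q(v))-\mu\psi_v\operatorname{div}\zeta_i(v). \tag{11}$$

Let $\boldsymbol\epsilon_v=\pm1$ have mean $q(v)/\Delta$, and put $\boldsymbol\eta_v=\mu(q(v)-\Delta\boldsymbol\epsilon_v)$. Then $L_v(q(v))=\mathbb E\,\Phi(\alpha u_i(v)-\mu\Delta\boldsymbol\epsilon_v)$. By (8), this is the summand on the right of (9).

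Multiply (11) by $\omega_v$ and sum over $v$. The last term contributes

$$\mu\sum_{(v,v'):\ \zeta_i(v,v')>0}\zeta_i(v,v')\,\big(\omega_{v'}\psi_{v'}-\omega_v\psi_v\big). \tag{12}$$

In each term, $\psi_v\ge\psi_{v'}$ by (7). For constant weights, (12) is therefore nonpositive, which proves (a).

For (b), take $\Phi(t)=e^{\beta t}$. Then

$$0\le\psi_v\le\beta e^{\beta\alpha z_i(v)+2\beta\mu\Delta}\le2\beta e^{\beta\alpha z_i(v)}.$$

Each summand in (12) is at most $2\gamma\omega_{v'}\psi_{v'}$. Writing $M_i(\beta)=\sum_v\omega_ve^{\beta z_i(v)}$, we conclude that (12) is at most $4\gamma\mu\Delta\beta M_i(\alpha\beta)$.

Hoeffding's lemma [13] states that a zero-mean variable $\boldsymbol\eta$ confined to an interval of length $2a$ satisfies $\mathbb Ee^{\beta\boldsymbol\eta}\le e^{\beta^2a^2/2}$. Together with $e^A+B\le e^{A+B}$ for $A,B\ge0$, it gives

$$M_{i+1}(\beta)\le M_i(\alpha\beta)\exp\big\{\beta\mu\Delta(\mu+4\gamma)+\beta^2\mu^2\Delta^2/2\big\}.$$

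Iterate this bound, using $\sum_n\alpha^n=1/\mu$ and $\mu^2\Delta^2\sum_n\alpha^{2n}=\sigma_\mu^2$. Since $|z-u|\le\mu\Delta$ at times $0$ and $i$, we obtain (10) with the plus sign. The minus sign follows by negating $y$ and $w_0$. ∎

### B. The Error Histogram

**Theorem 1 (Gaussian domination).** *Let Assumption 1 hold. For every $y$, $w_0$ and $i$,*

$$\langle(w_i-w^\star)^2\rangle^{1/2}\le\alpha^i\langle(w_0-w^\star)^2\rangle^{1/2}+\sigma_\mu+3\mu\Delta\lambda. \tag{13}$$

*If $\Phi\in C^3$ is convex and $|\Phi'|,|\Phi'''|\le K$, then*

$$\Big\langle\Phi\Big(\frac{w_i-w^\star}{\sigma_\mu}\Big)\Big\rangle\le\Big\langle\mathbb E\,\Phi\Big(\alpha^i\,\frac{w_0-w^\star}{\sigma_\mu}+\boldsymbol n\Big)\Big\rangle+CK\sqrt\mu. \tag{14}$$

*For every convex $\Phi$ of polynomial growth,*

$$\limsup_{i\to\infty}\Big\langle\Phi\Big(\frac{w_i-w^\star}{\sigma_\mu}\Big)\Big\rangle\le\mathbb E\,\Phi(\boldsymbol n)+o(1)\qquad(\mu\to0), \tag{15}$$

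*uniformly over the graph, $y$ and $w_0$.*

*Proof:* The variance of $\boldsymbol\eta_v$ is at most $\mu^2\Delta^2=(1-\alpha^2)\sigma_\mu^2$. Suppose $\langle z_i^2\rangle^{1/2}\le a+\sigma_\mu$ with $a\ge0$. Then (9), with $\Phi(t)=t^2$, gives

$$\langle z_{i+1}^2\rangle^{1/2}\le\sqrt{(\alpha a+\mu^2\Delta+\alpha\sigma_\mu)^2+(1-\alpha^2)\sigma_\mu^2}\le\alpha a+\mu^2\Delta+\sigma_\mu.$$

Induction and $|z-u|\le\mu\Delta$ prove (13).

For (14), define the convex functions

$$\Phi_m(t)=\mathbb E\,\Phi\big(\alpha^mt+\sqrt{1-\alpha^{2m}}\,\boldsymbol n\big).$$

They satisfy $|\Phi_m'|,|\Phi_m'''|\le K\alpha^m$ and $\Phi_{m+1}(t)=\mathbb E\,\Phi_m(\alpha t+\sqrt{1-\alpha^2}\,\boldsymbol n)$.

The variable $\boldsymbol\eta_v/\sigma_\mu$ has mean zero, variance at most $1-\alpha^2$, and modulus $O(\sqrt\mu)$. Also, $\mu^2|q|/\sigma_\mu=O(\mu^{3/2})$. We expand $\Phi_m$ to second order around $\alpha t$, once with $\boldsymbol\eta_v/\sigma_\mu$ and once with the Gaussian increment. Since $\Phi_m''\ge0$,

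$$\mathbb E\,\Phi_m\Big(\alpha t+\frac{\boldsymbol\eta_v-\mu^2q(v)}{\sigma_\mu}\Big)\le\Phi_{m+1}(t)+CK\alpha^m\mu^{3/2}.$$

Applying (9) successively with $m=0,\dots,i-1$ yields

$$\langle\Phi(z_i/\sigma_\mu)\rangle\le\langle\Phi_i(z_0/\sigma_\mu)\rangle+CK\sqrt\mu.$$

Jensen's inequality gives $\Phi_i(t)\le\mathbb E\,\Phi(\alpha^it+\boldsymbol n)$, and replacing $z$ by $u$ costs $O(K\sqrt\mu)$. This proves (14).

Finally, let $\Phi$ have polynomial growth and let $\epsilon>0$. Replace $\Phi$ by supporting lines outside a large interval, and mollify. The result is a convex $\widetilde\Phi$ to which (14) applies, with $|\Phi-\widetilde\Phi|\le\epsilon\cosh$. For $\mu\le1/32$, inequality (10) with constant weights and $\beta=1/\sigma_\mu$ gives $\limsup_i\langle\cosh(u_i/\sigma_\mu)\rangle\le C$. Letting $\mu\to0$ and then $\epsilon\to0$ proves (15). ∎

### C. The Worst Pixel

Localizing (10) to a window of radius $\mu^{-1/2}$ would bound the worst pixel by about $\sigma_\mu\sqrt{k\ln(1/\mu)}$. This is not sharp, because fewer than about $\mu^{-1/2}$ pixels cannot sustain a large error on their own. The next proof uses this fact to replace $k$ by $k-1$.

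**Theorem 2 (Resolution-independent pixel-wise bound).** *On any $k$-dimensional grid, for every $y$, $w_0$ and $i$,*

$$\|w_i-w^\star\|_\infty\le\alpha^i\|w_0-w^\star\|_\infty+\sigma_\mu\Big(\sqrt{(k-1)\ln(1/\mu)}+C_k\Big), \tag{16}$$

*where $C_k$ depends only on $k$.*

*Proof:* By (6), $\|u_i\|_\infty\le\alpha^i\|u_0\|_\infty+2\Delta$. We may therefore assume that $\mu$ is small in terms of $k$. Fix a pixel $o$, and let $D(v)$ be the graph distance from $v$ to $o$. By symmetry, it suffices to bound $u_i(o)$ from above.

*Step 1: few pixels are high.* Take $\gamma=\sqrt\mu$ and $\omega_v=e^{-\gamma D(v)}$. Then $\Gamma=\sum_v\omega_v\le(3/\gamma)^k$. Put

$$R=\lceil\mu^{-1/2}\rceil,\qquad \ell=\max\Big\{\Delta,\ \sqrt{2\big(\ln(\Gamma/R)\big)_+}\Big\}\le\sqrt{(k-1)\ln(1/\mu)}+C_k,$$

$$t=\ell\sigma_\mu+7\Delta\sqrt\mu,\qquad b_i(v)=u_i(v)-\alpha^i\|u_0\|_\infty-\mu D(v)-t.$$

Choose $\beta=\ell/\sigma_\mu$. Since $\sigma_\mu\le\Delta\sqrt\mu$, we have $\beta\mu\ge\gamma$. For small $\mu$, we also have $\beta\le1/(4\mu\Delta)$. Hence (10) gives, at every time $i$,

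$$\#\{v:b_i(v)>0\}\le\sum_ve^{\beta b_i(v)}\le\Gamma e^{-\ell^2/2}\le R. \tag{17}$$

*Step 2: a maximum principle for small sets.* Let $g=(4\Delta+2)\mu$ and $F(m)=g\sum_{j=1}^m(R+1-j)$. We claim that, for all $i$,

$$\sum_{v\in A}b_i(v)\le F(|A|)\qquad\text{whenever }|A|\le R. \tag{18}$$

This holds at $i=0$ because $b_0\le0$. Suppose it first fails at time $i$. Choose $A$ to maximize the violation, and let $m=|A|\ge1$.

Removing a pixel from $A$ cannot increase the violation, so $b_i\ge g(R+1-m)$ on $A$. If $m<R$, adding a pixel cannot increase it either, so $b_i\le g(R-m)$ off $A$. If $m=R$, the same bound off $A$ follows from (17).

For neighbors $v\in A$ and $v'\notin A$, we thus have $u_i(v)-u_i(v')\ge g-\mu$. By (6),

$$\alpha\big(u_{i-1}(v)-u_{i-1}(v')\big)\ge g-\mu-4\Delta\mu>0.$$

It follows from (7) that $\zeta_{i-1}(v,v')\ge0$ on every edge leaving $A$. Summing (6) over $A$ gives $\sum_Au_i\le\alpha\sum_Au_{i-1}$. Since $\mu D+t\ge0$, we conclude that

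$$\sum_Ab_i\le\alpha\sum_Ab_{i-1}\le F(m),$$

which is a contradiction.

Applying (18) to $A=\{o\}$ gives $u_i(o)\le\alpha^i\|u_0\|_\infty+t+gR$. Since $gR=O(\Delta\sqrt\mu)$, this is (16). ∎

### D. Locked Trajectories

The lower bounds rely on a checkerboard oscillation of amplitude $O(\mu)$. When all signs in (2) reverse at every step, their effect cancels over time, and the recursion ignores gentle slopes in the image. The exact solution does respond to these slopes. We will choose a region whose shape makes this response as large as possible.

It is convenient to rotate the grid. The map $(a,b)\mapsto(a+b,a-b)$ sends the points of $\mathbb Z^2$ to the pixels with $\chi=1$. It sends the centers of the unit squares to the pixels with $\chi=-1$. We call these two kinds of pixels *corners* and *cells*. The neighbors of a cell are its four corners. The cell $[a,a+1]\times[b,b+1]$ is said to lie in column $a$ and row $b$.

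Given a finite set $P$ of cells, let $\Omega$ consist of these cells and their corners. Let $d_v$ be the degree of $v$ within $\Omega$. Cells have $d_v=4$, so every edge leaving $\Omega$ starts at a corner.

A function $\phi:\Omega\to[-\frac12,\frac12]$ is called *admissible* if

$$|\phi(v)-\phi(v')|\le\mu(d_v+4)/2 \tag{19}$$

whenever $v$ is a corner of $v'\in P$. For the zero start, we require in addition that $\phi(v)>\phi(v')$.

**Lemma 2 (Locking).** *Let Assumption 2 hold, let $\Omega$ lie in the image without touching its border, and let $\phi$ be admissible. Define*

$$y(v)=9+\phi(v)+(4-d_v)\ \text{ on }\Omega,\qquad y(v)=0\ \text{ elsewhere}. \tag{20}$$

*(a) On $\Omega$, we have $|w_i-(1-\alpha^i)(9+\phi)|\le7\mu$ for all $i$.*

*(b) If a flow $p$ on the edges within $\Omega$ satisfies $|p|\le1$ and $|\phi-\operatorname{div}p|\le\epsilon$, then $|w^\star-9|\le\epsilon$ on $\Omega$.*

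*Proof:* Along every edge leaving $\Omega$, the image $y$ drops by more than $8$, and $w_0$ does not increase. Moreover,

$$|w^\star-y|\le4,\qquad |w_i-\alpha^iw_0-(1-\alpha^i)y|\le4(1-\alpha^i).$$

Hence $w^\star$ and all $w_i$ with $i\ge1$ drop strictly along these edges. So does $w_0$ for the near-zero start. The resulting signs cancel the term $4-d_v$ in (20). At these times, the recursion on $\Omega$ is therefore (2) for the subgraph $\Omega$ with image $9+\phi$. The same reduction applies to (4).

(a) For a corner $v$ of a cell $v'\in P$, put

$$e_i=w_i(v)-w_i(v'),\qquad\delta=\phi(v)-\phi(v'),\qquad m=d_v+d_{v'}.$$

Condition (19) implies $\alpha(m+|\delta|)\le m-|\delta|$. Suppose that, on all edges within $\Omega$,

$$0<e_i<\mu(m+\delta). \tag{21}$$

Then $e_{i+1}=\alpha e_i-\mu(m-\delta)$ lies in $(-\mu(m-\delta),0)$ on all these edges. Consequently, $e_{i+2}=\alpha e_{i+1}+\mu(m+\delta)$ satisfies (21) again.

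The near-zero start has $e_0=2\varepsilon$, which satisfies (21) because $m+\delta\ge5/2$. The zero start has $w_1=\mu y$, so $e_1=\mu(\delta+4-d_v)$ satisfies (21).

From then on, the sign terms alternate between $\pm d_v\chi(v)$. Their accumulated contribution to $w_i(v)$ is an alternating geometric sum of modulus at most $4\mu$. The remaining initial term, either $\varepsilon\chi(v)$ or $\mu(4-d_v)$, contributes at most $3\mu$.

(b) Let $A=\{v\in\Omega:w^\star(v)>9+\epsilon\}$. On edges from $A$ to $\Omega\setminus A$, we have $p^\star=1\ge p$. Summing (4) over $A$ gives

$$\sum_A(w^\star-9)\le\sum_A(\phi-\operatorname{div}p)\le\epsilon|A|.$$

Thus $A$ is empty. The lower bound is symmetric. ∎

Condition (19) lets $\phi$ rise by about $\nu\mu$ per column. A region that is $W$ rows wide has about $2W$ pixels per column, and it can carry a flow of about $2W$. Put $\rho=\sqrt{\nu\mu}$, and let $t$ equal $\rho$ times the column index, so that $\phi\approx\rho t$. A saturated flow then satisfies $\operatorname{div}p\approx\phi$ when $W'=-tW$. This heuristic suggests a region with a Gaussian width. The next lemma makes it precise.

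**Lemma 3 (Gaussian spindle).** *Let $\rho=\sqrt{\nu\mu}$. Let $T\ge1$ and an integer $h\ge10$ satisfy*

$$h^6\rho\,e^{T^2/2}\le1. \tag{22}$$

*Put $\tau=h\rho$, $t_j=j\tau$, $J=\lfloor T/\tau\rfloor$ and $W(t)=h^3e^{(T^2-t^2)/2}$. Let $B$ be any smooth function with $\tau|B'|\le1/2$.*

*There is a set $P$ of cells made of blocks $j=-J,\dots,J$, where block $j$ lies in*

$$jh\le a<(j+1)h,\qquad B(t_j)+2\le b\le B(t_j)+W(t_j)-2. \tag{23}$$

*The associated region $\Omega$ has an admissible function $\phi$, a flow $p$ with $|p|\le1$, and a partition into sets $\Omega_j$ such that*

$$|\Omega_j|=2hW(t_j)\big(1+O(1/h)\big), \tag{24}$$

*and both $\phi$ and $\operatorname{div}p$ equal $\rho\,\big(t_j+O(T/h)\big)$ on $\Omega_j$.*

*Proof:* See the Appendix. ∎

### E. Lower Bounds for Every Smoothing Rule

Apply Lemma 2 to one spindle, or to several translates that share no corner. For every $\bar w\in\mathcal C$, there is then a number $\theta\in[0,1]$ such that, on the part $\Omega_j$ of every spindle,

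$$\frac{\bar w-w^\star}{\rho}=\theta t_j-\frac{9(1-\theta)}{\rho}+O(T/h). \tag{25}$$

Here $\theta$ is the corresponding convex combination of the numbers $1-\alpha^i$.

**Theorem 3 (Worst-pixel lower bound).** *Let Assumption 2 hold, with $\mu$ sufficiently small and $N\ge C\sqrt{\ln(1/\mu)/\mu}$. There is an image with values in $[0,12.5\lambda]$ for which every $\bar w\in\mathcal C$ satisfies*

$$\|\bar w-w^\star\|_\infty\ge\lambda\sqrt{\nu\mu}\,\Big(\sqrt{\ln(1/\mu)}-C\Big). \tag{26}$$

*Proof:* Take $B=0$ and

$$h=\big\lceil\sqrt{\ln(1/\mu)}\,\big\rceil,\qquad T^2=\ln\frac1{\nu\mu h^{12}}.$$

Then (22) holds, and $\sqrt{\ln(1/\mu)}-1\le T\le h$ for small $\mu$. The spindle has $O(T/\rho)$ columns and at most $W(0)\le1/\rho$ rows, so it fits in the image.

On $\Omega_{-J}$, the modulus of (25) is at least $\theta T+9(1-\theta)/\rho-C$. Since $9/\rho\ge T$, this is at least $T-C$. ∎

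**Theorem 4 (The Gaussian law is attained).** *Let Assumption 2 hold, and let $\mu\to0$ with $N\sqrt\mu\to\infty$. There are images with values in $[0,12.5\lambda]$ such that, for every even convex $\Phi:\mathbb R\to\mathbb R$,*

$$\liminf_{\mu\to0}\ \inf_{\bar w\in\mathcal C}\Big\langle\Phi\Big(\frac{\bar w-w^\star}{\lambda\sqrt{\nu\mu}}\Big)\Big\rangle\ge\mathbb E\,\Phi(\boldsymbol n). \tag{27}$$

*Proof:* Take $h=\lfloor\min\{\mu^{-1/14},N\sqrt\mu\}\rfloor$ and $T=\sqrt{\ln h}$. Then $T\to\infty$, $T/h\to0$, and (22) eventually holds. In particular, $\tau W(0)\le h^{-2}$.

*Step 1: packing the image with spindles.* Let $\xi\in[1/h,2/h]$ be an integer multiple of $\tau$, and set

$$B(t)=\sum_{n\ge1}W(t-n\xi),\qquad\text{so that}\qquad B(t)+W(t)=B(t+\xi).$$

We apply the inequality $\sum_{n\in\mathbb Z}|G(t-n\xi)|\le\xi^{-1}\int|G|+\int|G'|$ to $G=W'$ and to $G=W$. It gives

$$\tau|B'|\le(2h+3)\tau W(0)\le\tfrac12,\qquad 0\le B\le S:=\big\lceil W(0)\big(\sqrt{2\pi}/\xi+2\big)\big\rceil.$$

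Translate the spindle of Lemma 3 by $n\xi/\tau$ blocks, for each $n\in\mathbb Z$. The $n$-th copy lies between the curves $B(t-n\xi)$ and $B(t-(n-1)\xi)$. These curves are ordered, and each moves by at most half a row per block. The margins in (23) therefore ensure that different copies share no corner. Repeat the resulting strip vertically with period $S$.

This periodic arrangement has one spindle for every

$$2\,\frac{\xi h}{\tau}\,S=\frac{2h}{\tau}\sqrt{2\pi}\,W(0)\big(1+O(1/h)\big)$$

pixels. The two periods and the diameter of a spindle are $O(T/\sqrt\mu)=o(N)$. Keep the copies that lie in the image and avoid its border. By (24), the copies of $\Omega_j$ together occupy a fraction

$$(1+o(1))\,\frac{\tau e^{-t_j^2/2}}{\sqrt{2\pi}} \tag{28}$$

of the image, uniformly in $j$.

*Step 2: evaluating the error.* We may assume $\Phi(0)=0$, so that $\Phi\ge0$. Let $\epsilon=CT/h$ bound the remainder in (25), and put $\Psi(t)=\Phi((|t|-\epsilon)_+)$. This function is even and convex. With $x=9(1-\theta)/\rho$, each pixel in a copy of $\Omega_j$ contributes at least $\Psi(\theta t_j-x)$. We claim that

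$$\tfrac12\big[\Psi(\theta t_j-x)+\Psi(-\theta t_j-x)\big]\ge\Psi\big((1-1/h)t_j\big).$$

If $\theta\ge1-1/h$, this follows from evenness and convexity. Otherwise $x\ge9/(h\rho)\ge2T$, and both arguments on the left have modulus at least $T$.

Pairing $j$ with $-j$ and using (28), we find that the average in (27) is at least

$$(1-o(1))\sum_{|j|\le J}\frac{\tau e^{-t_j^2/2}}{\sqrt{2\pi}}\,\Psi\big((1-1/h)t_j\big).$$

This bound does not depend on $\bar w$. By Fatou's lemma, its lower limit is at least $\mathbb E\,\Phi(\boldsymbol n)$. ∎

**Corollary 1 (Sharp steady-state performance).** *Let the suprema below range over all square grids, images and initial vectors. For every $r\ge1$ and every choice of $\kappa=\kappa(\mu)\in[0,1]$, as $\mu\to0$,*

$$\sup\ \limsup_{i\to\infty}\ \langle|\bar w_i-w^\star|^r\rangle=(1+o(1))\,(8\mu\lambda^2)^{r/2}\,\mathbb E|\boldsymbol n|^r,$$

$$\sup\ \limsup_{i\to\infty}\ \|\bar w_i-w^\star\|_\infty=\lambda\sqrt{8\mu}\,\Big(\sqrt{\ln(1/\mu)}+O(1)\Big).$$

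*Proof:* In (3), the weight of each fixed iterate tends to zero as $i\to\infty$. By convexity, the steady-state bounds from (15) and (16) therefore pass to $\bar w_i$. Theorems 3 and 4 with $\nu=8$ give the matching lower bounds. ∎

**Remark #1:** The constant $8$ is attained from initial images arbitrarily close to zero. For $w_0=0$ exactly, we have proved the same lower bounds with $4$ in place of $8$. The error from that start is thus determined up to a factor $\sqrt2$, and we leave its exact constant open. For grids of dimension $k\ge3$, we have proved only the upper bounds. ∎

### F. Interpretation of Results

1. The order $\mu$ of the mean-square bound in [1] cannot be improved for TV denoising uniformly in the image size. Its constant can be divided by $16$, and by no more.
2. The worst-case error is a bias. On the spindles, the iterates oscillate with amplitude $O(\mu\lambda)$ around values that are wrong by order $\lambda\sqrt\mu$. Smoothing removes only the oscillation.
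3. The guarantee extends to every pixel at every resolution, with linear convergence at the rate $1-\mu$. The worst pixel costs an additional factor $\sqrt{\ln(1/\mu)}$, and this factor is necessary.

## V. Applications

**Example 2 (Parameters of [1]).** The experiments in [1] use $\lambda=0.08$ and $\mu=0.002$, with gray levels in $[0,1]$. Inequality (13) bounds the steady-state root-mean-square deviation by $0.0121$, compared with $0.0405$ from Example 1. For this $\lambda$, the images in Theorems 3 and 4 also take values in $[0,1]$. Those theorems are asymptotic, however, and they require much smaller step-sizes. $\square$

**Example 3 (Comparison with FISTA).** Suppose a root-mean-square deviation of at most $\epsilon\lambda$, with $\epsilon\le1/2$, is required on images of all sizes with values in $[0,12.5\lambda]$. FISTA applied to the dual of (1) has deviation $O(\lambda/L)$ after $L$ iterations, independently of the image size [16]. Hence $O(1/\epsilon)$ iterations suffice.

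Now consider (2) with the zero start and a sufficiently small step-size. Theorem 4 forces $\mu=O(\epsilon^2)$, whichever convex combination is returned. Each iteration moves a pixel by $O(\mu\lambda)$, so order $\epsilon^{-2}$ iterations are necessary. The comparable performance observed in [1] on photographs therefore does not extend to the worst case, where the gap is at least quadratic. $\square$

**Example 4 (One-dimensional signals).** For $k=1$, Theorem 2 bounds the steady-state error at every sample by $O(\lambda\sqrt\mu)$. This order is attained. Take $\lambda=1$, a path with $n=\lfloor\mu^{-1/2}\rfloor\ge3$ samples, and

$$y(v)=\mu\Big(v-\frac{n+1}{2}\Big),\qquad w_0(v)=\mu(-1)^v.$$

The entries of $y$ sum to zero, and their partial sums are at most $\mu n^2/8<1$ in modulus. Thus (4) gives $w^\star=0$. The induction based on (21) applies with $|\delta|=\mu$ and $m\ge3$, and it gives $w_i=(1-\alpha^i)y+O(\mu)$. The steady-state error at the endpoints is $\frac12\sqrt\mu+O(\mu)$. The logarithm in Corollary 1 therefore first appears in dimension two. $\square$

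## Appendix: Construction of the Spindle (Lemma 3)

Since $|W'|\le W(0)$, condition (22) implies

$$\tau|W'|\le h^{-2},\qquad\tau T\le1/h,\qquad\mu h\le\rho/h,\qquad\rho T\le h^{-6}. \tag{29}$$

*The region.* Put

$$l_j=\lceil B(t_j)\rceil+2,\qquad r_j=\lfloor B(t_j)+W(t_j)\rfloor-2.$$

Each of these sequences changes by at most one between consecutive blocks. Block $j$ consists of the cells with $jh\le a<(j+1)h$ and $l_j\le b\le r_j$, with one exception. In its first column $a=jh$, we keep only the rows

$$l_j+h^2+2\le b\le r_j-h^2-2.$$

We call this shortened column *gate $j$*. It has at least $W(t_j)-2h^2-9$ cells. The gates are needed because (19) allows less slope at corners of degree below four. They interrupt the boundary, so that $\phi$ can be nearly constant along each piece of it.

Let $\Omega_j$ contain the cells of block $j$ and those of their corners that do not belong to a cell of block $j-1$. This set is connected, because the gate cells are joined to the rest of the block through their right-hand corners. Since $W(t_j)\ge h^3$, the number of cells and the number of corners in $\Omega_j$ are both $hW(t_j)(1+O(1/h))$. This proves (24).

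*The function $\phi$.* On the cells of block $j$, define

$$\phi(a,b)=\nu\mu\Big(1-\frac1h\Big)\Big[\,j(h-2)+\vartheta_j(b)\,(a-jh-1)_+\Big],$$

$$\vartheta_j(b)=\min\Big\{1,\ \frac{b-l_j}{h^2},\ \frac{r_j-b}{h^2}\Big\}.$$

We bound the oscillation of the bracket over the cells of $P$ that share a given corner. There are four cases.

1. The corner lies between columns $jh$ and $jh+1$. The bracket equals $j(h-2)$ on both columns, so the oscillation is zero.
2. The corner lies on the left side of a cell of gate $j$. Any adjacent cell of block $j-1$ has $\vartheta_{j-1}=1$, so its bracket also equals $j(h-2)$. The oscillation is zero.
3. The corner lies on the right side of a block and touches no gate. Its cells are in one column, so the oscillation is at most $1/h$.
4. The corner lies between two full columns of one block. On the top or bottom boundary, $\vartheta_j=0$ and the oscillation is zero. Elsewhere, the corner has degree four and the oscillation is at most $1+1/h$.

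The oscillation of $\phi$ is therefore less than $\nu\mu$ at corners of degree four, and less than $\mu$ at all other corners. At each corner $v$, set

$$\phi(v)=\min_{v'\in P,\ v'\sim v}\phi(v')+\mu(d_v+4)/2.$$

If $d_v=4$, the differences $\phi(v)-\phi(v')$ lie in $((4-\nu)\mu,\,4\mu]$. If $d_v<4$, they lie in $(0,\,\mu(d_v+4)/2]$. Thus (19) holds, and all the differences are positive when $\nu=4$.

Since $\nu\mu hj=\rho t_j$, the bounds (29) give $\phi=\rho(t_j+O(T/h))$ on $\Omega_j$. They also give $|\phi|\le\rho T+12\mu h\le1/2$. Hence $\phi$ is admissible.

*The flow between gates.* Let $c=2(1-2/h)$, and define

$$Q_j=c\,\big[W(t_j+\tau/2)-W(t_J+\tau/2)\big],\qquad -J-1\le j\le J.$$

These numbers are nonnegative, and $Q_{-J-1}=Q_J=0$. For $-J\le j<J$, we send the amount $Q_j$ from gate $j+1$ to gate $j$.

Number the cells of each gate from the bottom by $n=0,1,\dots$. Lane $n$ joins the $n$-th cells of the two gates and carries

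$$\pi_n(Q_j)=\min\{c,\ (Q_j-cn)_+\}.$$

By (29), at most $\min\{W(t_j),W(t_{j+1})\}-h^3+2$ lanes are used. Both gates therefore have enough cells.

Each lane crosses $h$ interfaces between columns. When it stays in its row, it splits equally between the two shared corners, which loads each edge by at most $c/2$. If $l_{j+1}=l_j$, all crossings are of this kind.

If $l_{j+1}\ne l_j$, choose one interface and let all lanes change row there. Each lane passes through the single corner shared by two diagonal cells, which loads the edges at that interface by at most $c$. All intermediate cells belong to block $j$, and distinct lanes use distinct edges. Now average these flows over the $h$ choices of interface. Every edge belongs to just one interface, so its load is at most

$$\frac c2\Big(1+\frac1h\Big)\le1-\frac1h. \tag{30}$$

The flows for different $j$ use different interfaces, so their sum also satisfies (30).

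*Spreading the divergence.* The divergence of this flow is supported on the gates. At the $n$-th cell of gate $j$, it equals $\pi_n(Q_{j-1})-\pi_n(Q_j)$. These values have a common sign, and their sum is

$$Q_{j-1}-Q_j=c\int_{t_j-\tau/2}^{t_j+\tau/2}t\,W(t)\,dt=2\tau W(t_j)\big(t_j+O(T/h)\big). \tag{31}$$

Add a flow on a spanning tree of $\Omega_j$ that makes the divergence constant on $\Omega_j$. The load on a tree edge is the difference between two portions of the total (31). It is therefore at most $|Q_{j-1}-Q_j|\le2h^{-2}\le1/h$.

Together with (30), this shows that the resulting flow $p$ satisfies $|p|\le1$. Dividing (31) by (24) and using $\tau=h\rho$, we obtain $\operatorname{div}p=\rho(t_j+O(T/h))$ on $\Omega_j$. ∎
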